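\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{The Price of Threshold Rules in Zero-Sum Switching Games with Three or More Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper measures how much can be lost in a zero-sum switching game by using threshold rules, the strategies that appear in its explicit solutions. The state is a geometric Brownian motion whose drifts are nonnegative and below the discount rate. The profit is $x^\gamma$ with $0<\gamma<1$, and the switching costs are positive and satisfy the triangle inequality. With three regimes for each player, we construct games in which every Markov rule of the maximizer with connected switching regions secures an arbitrarily small fraction of the value. When the dynamics depend only on the maximizer's regime and there are $d$ regimes, the worst ratio between the value and the best threshold payoff is $(\gamma^{1/\gamma}+o(1))(\log d)^{1/\gamma-1}$. When they depend only on the minimizer's regime, the loss factor is bounded independently of $d$.
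\end{abstract}

\noindent\textbf{Keywords:} Differential game, optimal switching, threshold strategies, switching regions, maximal function.

\noindent\textbf{AMS Classification:} 60G40; 91A15; 93E20; 68W27.

\section{Introduction}

In a zero-sum switching game, two players change the operating regime of a random system and pay a cost for each change. The value of such games and the associated quasi-variational inequalities have been studied by Tang and Hou \cite{TH}, Djehiche, Hamad\`ene, Morlais and Zhao \cite{DHMZ}, and El Asri and Mazid \cite{EM}, among others.

Explicit solutions are usually obtained by guessing that each player switches when the price crosses a threshold. For one player, see Ly Vath and Pham \cite{LP} and Pham, Ly Vath and Zhou \cite{PLZ}. El Asri and Paka solved several configurations of the game driven by a geometric Brownian motion with profit $x^\gamma$, first with two regimes \cite{EP2} and then with three \cite{EP3}. In the explicit solutions of \cite{EP3} there are at most two diffusion operators, the operator depends on the regime of only one player, and every nonempty switching region is a half-line.

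Threshold rules are known not to be optimal in every model. D\'ecamps, Mariotti and Villeneuve \cite{DMV} showed that the choice between two investment projects can have a disconnected stopping region. Ha and Jeon \cite{HJ} recently found disconnected switching regions in a job-switching problem. These results concern the shape of the optimal regions. They leave open the possibility that the rules of \cite{EP3} are always nearly optimal. We know of no earlier determination of the worst possible loss.

We settle this question for the model of \cite{EP3}, with drifts in $[0,r)$, profit $x^\gamma$ and positive switching costs. The answer depends on who influences the dynamics.

\begin{itemize}
\item If both players do, the loss is unbounded already with three regimes. Rules of the maximizer whose switching regions are intervals may secure an arbitrarily small fraction of the value (Theorem \ref{t1}).
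\item If only the maximizer does, the worst loss factor with $d$ regimes is asymptotic to $\gamma^{1/\gamma}(\log d)^{1/\gamma-1}$ (Theorem \ref{t2}). The upper bound uses only half-lines, and the lower bound holds for all intervals.
\item If only the minimizer does, his loss factor is at most $1/(1-\gamma(1-\gamma)^{1/\gamma-1})$ for every $d$ (Theorem \ref{t3}).
\end{itemize}
For $\gamma=1/2$ the three factors are infinite, asymptotic to $\frac14\log d$, and at most $\frac43$.

Both lower bounds amplify the two-sided waiting found in \cite{DMV}. The upper bound in Theorem \ref{t2} reduces the switching problem to a deterministic problem of spending a budget without knowing the future. There we borrow two ideas from speed scaling: the decomposition into critical blocks of Yao, Demers and Shenker \cite{YDS}, and the use of a maximal function as a speed by Bansal, Kimbrel and Pruhs \cite{BKP}. Our estimates for that function are a form of Riesz's rising sun lemma \cite{R}. Logarithmic losses also occur in online fair allocation \cite{BGGJ}. The proofs below use only standard stochastic calculus.

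Section 2 states the problem and the assumptions. Section 3 defines the rules under study and proves two lemmas. Section 4 contains the three theorems, and Section 5 concludes.

\section{Problem formulation and Assumptions}

\subsection{Problem formulation}

Let $W$ be a Brownian motion with augmented filtration $(\mathcal F_t)$, and let $\mathcal D=\{0,\dots,d-1\}$. A control of Player I is a sequence $(\tau_n,\xi_n)_{n\ge1}$. The $\tau_n$ are nondecreasing $[0,\infty]$-valued stopping times tending to infinity, and $\xi_n\in\mathcal D$ is $\mathcal F_{\tau_n}$-measurable. A control $(\rho_n,\eta_n)_{n\ge1}$ of Player II is defined likewise. Controls must have integrable discounted costs. If $\mu_t$ and $\nu_t$ are the current regimes, the price follows
\[
dX_t=b_{\mu_t\nu_t}X_t\,dt+\sigma_{\mu_t\nu_t}X_t\,dW_t,\qquad X_0=x>0,\quad(\xi_0,\eta_0)=(i,j).
\]
Player I maximizes and Player II minimizes
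\[
J=\E\Big[\int_0^\infty e^{-rt}f(X_t)\,dt-\sum_{n\ge1}e^{-r\tau_n}c_{\xi_{n-1}\xi_n}+\sum_{n\ge1}e^{-r\rho_n}\chi_{\eta_{n-1}\eta_n}\Big].
\]
Let $V_{ij}(x)$ be the supremum, over nonanticipative strategies of Player I, of the infimum of $J$ over controls of Player II. This is the lower value of \cite{EP3}, and we call it the value. We never need its equality with the upper value.

\subsection{Assumptions}

The following are assumed throughout.

\medskip
\noindent\textbf{[H1]} $0\le b_{ij}<r$ and $\sigma_{ij}>0$ for all $i,j$.

\noindent\textbf{[H2]} $f(x)=x^\gamma$ with $0<\gamma<1$. We write $p=1/\gamma$.

\noindent\textbf{[H3]} $c_{ii}=\chi_{ii}=0$, all other costs are positive, and $c_{ik}<c_{ij}+c_{jk}$ and $\chi_{ik}<\chi_{ij}+\chi_{jk}$ for $j\ne i,k$.
\medskip

Replacing $x$ by $1$ and dividing the costs by $x^\gamma$ divides all payoffs by $x^\gamma$. We may therefore take $x=1$ when bounding ratios.

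\subsection{Preliminary Results}

Set
\[
K_{ij}=\frac1{r-\gamma b_{ij}+\frac12\sigma_{ij}^2\gamma(1-\gamma)},\qquad K^*=\frac1{r(1-\gamma)}.
\]
Let $m_{ij}>1$ be the positive root of $\frac12\sigma_{ij}^2m(m-1)+b_{ij}m=r$. In the pair $(i,j)$, the passage time $\tau$ from $x$ to $y\ge x$ satisfies $\E e^{-r\tau}=(x/y)^{m_{ij}}$. For $k,c>0$, differentiation gives
\begin{equation}\label{g}
g(k,c):=\max_{x>0}\frac{kx^\gamma-c}{x}=g_0\,k^pc^{1-p},\qquad g_0=\gamma(1-\gamma)^{p-1}<1,
\end{equation}
with the maximum at $x^\gamma=c/((1-\gamma)k)$. Put $Z_t=e^{-rt}X_t$, $Y_t=e^{-rt}X_t^\gamma$ and $Z_\infty=Y_\infty=0$. By [H1], $Z$ is a nonnegative supermartingale under any controls.

\begin{lem}\label{basic}
\emph{(i)} $K_{ij}<K^*$ and $1-1/m_{ij}\le rK_{ij}$.

\emph{(ii)} For stopping times $\tau\le\tau'\le\infty$,
\begin{equation}\label{id}
\E\Big[\int_\tau^{\tau'}\frac{Y_t}{K_{\mu_t\nu_t}}\,dt\,\Big|\,\mathcal F_\tau\Big]=Y_\tau-\E[Y_{\tau'}\mid\mathcal F_\tau].
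\end{equation}

\emph{(iii)} Let $0=\theta_0\le\theta_1\le\cdots$ be stopping times, and let $a_n\ge0$ be $\mathcal F_{\theta_n}$-measurable. If $\sum_{n\ge1}a_n\le A$ for a constant $A$, then $\E\sum_{n\ge1}a_nZ_{\theta_n}\le Ax$.
\end{lem}

\begin{proof}
(i) The first bound follows from $b<r$. Since $b\ge0$, we have $\sigma^2/2\le r/(m-1)$. Hence $1/K\le r+r/(m-1)$, which is the second bound.

(ii) By It\^o's formula, $Y_t+\int_0^tY_s/K_{\mu_s\nu_s}\,ds$ is a martingale. It is uniformly integrable, because $Y^p\le Z$ and the integral is increasing with bounded mean. Also $Y_t=e^{-r(1-\gamma)t}Z_t^\gamma\to0$. Optional sampling gives \eqref{id}.

(iii) Let $A_n=A-a_1-\dots-a_n\ge0$. Then
\[
\E[A_{n-1}Z_{\theta_{n-1}}]\ge\E[A_{n-1}Z_{\theta_n}]=\E[a_nZ_{\theta_n}]+\E[A_nZ_{\theta_n}].
\]
Sum over $n$.
\end{proof}

\begin{rem}\label{fast}
When $b=0$, the map $\sigma\mapsto K$ is a decreasing bijection from $(0,\infty)$ onto $(0,1/r)$. The equation $\frac12\sigma^2x^2w''=rw$ has the solutions $x^m$ and $x^{1-m}$, and $m\to1$ as $\sigma\to\infty$. Let $\tau$ be the exit time from $(\alpha,\beta)$, where $0<\alpha<\beta$. As $\sigma\to\infty$ we therefore have, uniformly in $x\in[\alpha,\beta]$,
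\[
\E[e^{-r\tau};X_\tau=\beta]\to\frac{x-\alpha}{\beta-\alpha},\qquad
\E[e^{-r\tau};X_\tau=\alpha]\to\frac{\beta-x}{\beta-\alpha}.
\]
The first limit also holds for $\alpha=0$.
\end{rem}

\section{Threshold rules and switching regions}

\begin{defi}
An \emph{interval rule} of Player I assigns to each pair $(i,j)$ an interval $S_{ij}$, closed in $(0,\infty)$ and possibly empty or unbounded, and a Borel map $S_{ij}\to\mathcal D\setminus\{i\}$. Whenever the pair is $(i,j)$ and $X_t\in S_{ij}$, he switches at once to the regime given by this map. It is a \emph{half-line rule} if every $S_{ij}$ has the form $\{x>0:x\ge x_{ij}\}$ with $x_{ij}\in[0,\infty]$. Rules of Player II are defined likewise.
\end{defi}

At each instant the rule is applied first, and then again after each switch of either player. A rule of Player I that incurs infinite expected discounted cost has payoff $-\infty$.

Define $V^{\rm int}_{ij}(x)$ and $V^{\rm half}_{ij}(x)$ in the same way as $V_{ij}(x)$, with Player I restricted to interval rules and to half-line rules respectively. The rule may be chosen to suit the initial price and regimes. Never switching is allowed, so $0<V^{\rm half}\le V^{\rm int}$.

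We say that a player \emph{drives the price} if $b_{ij}$ and $\sigma_{ij}$ depend only on his regime. We then drop the other index. The opponent's switches only cost him money, so $V$ is the value of the one-player problem in which the opponent never switches. If Player I drives the price, the same holds for $V^{\rm int}$ and $V^{\rm half}$.

Suppose that Player I drives the price and starts in regime $s_0$. Fix a level $L\in(K_{s_0},K^*]$ and put $\tilde K_i=\min(K_i,L)$. A switch is a \emph{record} if it enters a regime whose $\tilde K$ exceeds that of all earlier regimes. Let $\theta_n$ and $s_n$ be the time and destination of the $n$-th record, with $\theta_0=0$ and $\theta_n=\infty$ if there is no such record. There are at most $d-1$ records. Put
\begin{equation}\label{kc}
k_0=K_{s_0},\qquad k_n=\tilde K_{s_n}-\tilde K_{s_{n-1}},\qquad c_n=c_{s_{n-1}s_n}.
\end{equation}
Let $\theta_*$ be the time of the record with $\tilde K=L$, or $\infty$ if there is none.

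\begin{lem}\label{rec}
If Player I drives the price and Player II never switches, every control satisfies
\[
J\le k_0x^\gamma+\E\sum_{n\ge1}e^{-r\theta_n}\big(k_nX_{\theta_n}^\gamma-c_n\big)+K^*\,\E Y_{\theta_*}.
\]
\end{lem}

\begin{proof}
On $[\theta_n,\theta_{n+1})$ we have $K_{\mu_t}\le\tilde K_{s_n}+K^*\mathbf 1_{\{t\ge\theta_*\}}$. By \eqref{id}, the expected running profit is at most
\[
\sum_{n\ge0}\E\big[\tilde K_{s_n}(Y_{\theta_n}-Y_{\theta_{n+1}})\big]+K^*\,\E Y_{\theta_*}
=\sum_{n\ge0}\E[k_nY_{\theta_n}]+K^*\,\E Y_{\theta_*}.
\]
The switches leading from $s_{n-1}$ to $s_n$ occur no later than $\theta_n$. By [H3] they cost at least $c_n$ in total.
\end{proof}

The next lemma is deterministic. It redistributes the costs $c_l$ over the gains $k_l$, using only the past and never spending a cost before it has been paid. Fix $U>0$. Call a sequence $(k_l,c_l)_{1\le l\le n}$ of positive pairs \emph{$U$-bounded} if
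\begin{equation}\label{bd}
\sum_{l=1}^{q}\frac{k_lx_l^\gamma-c_l}{x_l}\le U\qquad\text{for all }q\le n\text{ and all }0<x_1\le\dots\le x_q.
\end{equation}

\begin{lem}\label{alloc}
Let $0<\varepsilon<1$ and $M=1+\gamma\log(d/\varepsilon)$. To every $U$-bounded sequence of length $n\le d$ one can assign positive numbers $e_1,\dots,e_n$ such that:
\begin{enumerate}
\item[(a)] $e_l$ depends only on $U,d,\varepsilon$ and the first $l$ pairs;
\item[(b)] $e_1+\dots+e_l\le c_1+\dots+c_l$ for every $l$;
\item[(c)] $\sum_lg(k_l,e_l)\le(\gamma+\varepsilon)M^{p-1}U$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $A=U/g_0$, $t_l=k_1+\dots+k_l$ and $C_l=c_1+\dots+c_l$, with $t_0=C_0=0$. Taking equal levels in \eqref{bd} gives
\begin{equation}\label{pref}
t_l^pC_l^{1-p}\le A.
\end{equation}
Define
\[
\varphi(t)=\max_{1\le h\le l}\frac{C_l-C_{h-1}}{t-t_{h-1}}\quad\text{for }t_{l-1}<t\le t_l,
\]
\[
z_l=\Big(\frac{d\,C_l}{\varepsilon A}\Big)^{\gamma},\qquad
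e_l=\frac1M\int_{t_{l-1}}^{t_l}\min(\varphi(t),z_l)\,dt.
\]
Property (a) is clear.

\step{Step 1. Verification of (b).}
Consider a reservoir that receives $c_h$ at time $t_{h-1}$ and drains at rate $\zeta>0$ whenever it is nonempty. By induction on $l$, its content at $t\in(t_{l-1},t_l]$, before the next deposit, is
\begin{equation}\label{res}
\max_{1\le h\le l}\big(C_l-C_{h-1}-\zeta(t-t_{h-1})\big)^+.
\end{equation}
It is thus nonempty exactly when $\varphi(t)>\zeta$. It cannot drain more than it has received, so
\begin{equation}\label{weak}
\big|\{t\le t_l:\varphi(t)>\zeta\}\big|\le C_l/\zeta.
\end{equation}
Since $z_h\le z_l$ for $h\le l$, it follows that
\[
M\sum_{h\le l}e_h\le\int_0^{z_l}\min\Big(t_l,\frac{C_l}\zeta\Big)d\zeta\le C_l\Big(1+\log^+\frac{z_lt_l}{C_l}\Big).
\]
By \eqref{pref}, $(z_lt_l/C_l)^p\le d/\varepsilon$. The right side is therefore at most $MC_l$.

\step{Step 2. Decomposition into blocks.}
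For a set $B$ of indices, write $k_B=\sum_{l\in B}k_l$ and $c_B=\sum_{l\in B}c_l$. As the first block, take a nonempty initial segment of $\{1,\dots,n\}$ that minimizes $\zeta_B=c_B/k_B$. Remove it and repeat. By minimality, the ratios $\zeta_B$ are nondecreasing, and every final segment of a block $B$ has ratio at most $\zeta_B$. We may thus take $x_l^\gamma=\zeta_B/(1-\gamma)$ for $l\in B$ in \eqref{bd}, which gives
\[
\sum_Bk_B^pc_B^{1-p}\le A.
\]

Let $I_B=\bigcup_{l\in B}(t_{l-1},t_l]$ and $\zeta\ge\zeta_B$. By the analogue of \eqref{res}, a reservoir fed only by the deposits of $B$ is empty at the end of $I_B$. It is therefore nonempty for a total time $c_B/\zeta$, and $\varphi>\zeta$ at those times. Hence the decreasing rearrangement of $\varphi$ on $I_B$ is at least $c_B/t$ for almost every $t\in(0,k_B)$. Consequently
\begin{equation}\label{hardy}
\int_0^{t_n}\varphi^{1-p}\,dt\le\sum_B\int_0^{k_B}(t/c_B)^{p-1}dt=\gamma\sum_Bk_B^pc_B^{1-p}\le\gamma A.
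\end{equation}

\step{Step 3. Verification of (c).}
Jensen's inequality and \eqref{weak} give
\[
k_l^pe_l^{1-p}\le M^{p-1}\int_{t_{l-1}}^{t_l}\min(\varphi,z_l)^{1-p}dt
\le M^{p-1}\Big(\int_{t_{l-1}}^{t_l}\varphi^{1-p}dt+C_lz_l^{-p}\Big).
\]
Here $C_lz_l^{-p}=\varepsilon A/d$. Sum over $l$, apply \eqref{hardy} and multiply by $g_0$.
\end{proof}

\section{The Price of Threshold Rules}

\begin{theo}\label{t1}
\textbf{Case where both players influence the price.}
Let $r>0$, $0<\gamma<1$ and $\varepsilon>0$. There is a game with three regimes for each player and zero drifts, satisfying \emph{[H1]--[H3]}, such that
\[
0<V^{\rm int}_{00}(2)\le\varepsilon\,V_{00}(2).
\]
The game has no free loop: along every nontrivial closed sequence of switches, the two players pay different total costs.
\end{theo}

\begin{proof}
Fix an integer $n\ge2$ and an irrational $\lambda\in(1,1+\frac1{42n})$, and put $R=n+1$. For $u>0$, let
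\[
(c_{ik})=\lambda u\begin{pmatrix}0&n&10n\\19n+2&0&10n\\20n&20n&0\end{pmatrix},\qquad
(\chi_{jl})=u\begin{pmatrix}0&1&n+1\\20n&0&20n\\20n&20n&0\end{pmatrix}.
\]
These costs satisfy [H3]. There is no free loop because $\lambda$ is irrational.

Set $\sigma_{10}=\sigma_{01}=1$. Fix a smooth $\psi:(0,\infty)\to[0,1]$ that vanishes on $(0,\frac32]$ and equals $1$ on $[2,\infty)$. Choose $u$ so small that
\begin{equation}\label{small}
(1-\gamma)K_{01}\ge20nu,\qquad(n+1)u\big(r\psi-\tfrac12x^2\psi''\big)\le x^\gamma\quad\text{for all }x>0.
\end{equation}
By Remark \ref{fast} we can choose $\sigma_{21}$ so that
\begin{equation}\label{K21}
(1-\gamma)K_{21}R^\gamma=20nu.
\end{equation}
The remaining six pairs, which we call \emph{volatile}, share a volatility $\sigma$. It will be taken large.

Player I will pay about $nu$ to enter $(1,0)$, which Player II must leave. Player II can pay $(n+1)u$ to reach regime $2$, where little profit remains, or pay $u$ to reach $(1,1)$. Player I can deter the cheap exit by waiting in $(1,1)$ between two switching regions.

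\step{Step 1. Lower bound for $V_{00}(2)$.}
We first record an estimate. Suppose that Player II is in regime $1$ and that Player I never switches again. Suppose also that the current price $y$ and constant $K$ satisfy $(1-\gamma)Ky^\gamma\ge20nu$. Then the remaining payoff is at least $20nu$.

To see this, restart the clock and define $K'\le K$ by $(1-\gamma)K'y^\gamma=20nu$. Concavity gives $K'x^\gamma\le20nu+\gamma K'y^{\gamma-1}x$. If $\rho$ is the next switching time, then by \eqref{id} the payoff is at least
\[
\E\big[K'(y^\gamma-Y_\rho)+20nu\,e^{-r\rho}\big]\ge K'y^\gamma-\gamma K'y^{\gamma-1}\E Z_\rho\ge20nu.
\]

Now let Player I switch to $1$ at time $0$. If the first switch of Player II is to $1$, at a price $y\ge\frac32$, Player I waits until the price is outside $(1,R)$. Provided Player II has not switched again before that time, Player I then switches to $0$ if the price is $1$, and to $2$ if it is at least $R$. He makes no other switch. We compute as if $\lambda=1$. The resulting error is at most $21nu(\lambda-1)<u/2$.

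By the estimate above, \eqref{small} and \eqref{K21}, his second switch has net worth at least $(n-2)u$ at the lower exit and $10nu$ at the upper exit. If Player II leaves $(1,1)$ earlier, he pays $20nu$, which exceeds both amounts. The payoff from $(1,1)$ at price $y$ is therefore at least
\[
u\,\E\Big[e^{-r\tau}\big((n-2)\mathbf 1_{\{X_\tau=1\}}+10n\mathbf 1_{\{X_\tau\ge R\}}\big)\Big],
\]
where $X$ is the uncontrolled diffusion of $(1,1)$ started at $y$, and $\tau$ is its exit time from $(1,R)$. For $y\ge R$ this equals $10nu$. For $y\in[\frac32,R]$ it converges uniformly, as $\sigma\to\infty$, to
\[
u\Big(n-2+(9n+2)\frac{y-1}n\Big)>(n+2)u.
\]
Take $\sigma$ so large that it is at least $nu$ for all $y\ge\frac32$.

Let $\rho$ be the time of the first switch of Player II. Whichever regime he chooses, the conditional payoff from $\rho$ on, including his payment, is at least $(n+1)u\,\psi(X_\rho)$. Dynkin's formula and \eqref{small} give
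\[
\E\Big[\int_0^\rho Y_t\,dt+(n+1)u\,e^{-r\rho}\psi(X_\rho)\Big]\ge(n+1)u\,\psi(2)=(n+1)u.
\]
Subtracting the entry cost $nu$ and the error gives $V_{00}(2)\ge u/2$.

\step{Step 2. Upper bound for $V^{\rm int}_{00}(2)$.}
Put $\kappa=((1-\gamma)/2)^p$ and $y_*=\kappa(n-1)/10$, and fix an interval rule. Call a maximal uninterrupted string of simultaneous switches of Player I a \emph{move}. We may assume that all moves are finite, since otherwise the payoff is $-\infty$. A move cannot end in the regime where it began. By [H3], it costs at least as much as the direct switch.

We describe a reply of Player II with at most three switches. He never leaves regime $2$, where all pairs are volatile. By \eqref{id}, the total running profit in volatile pairs has mean at most $2^\gamma K_{00}$. We bound the rest of the payoff. Suppose that the first move occurs at time $\tau$ and price $y$.

\begin{itemize}
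\item If it ends in $2$, Player II switches to $2$. The net payment to Player I is negative.
\item If it ends in $1$ and $y\ge y_*$, Player II switches to $2$. The discounted net payment is at most $ue^{-r\tau}\le uZ_\tau/y_*$.
\item If it ends in $1$ and $y<y_*$, Player II switches to $1$. The net payment is at most $-(n-1)u$.
\end{itemize}

We show that Player I does not recover his loss in the third case. His next move, if any, occurs at the point $y'$ of the interval $S_{11}$ nearest to $y$. Both $y'$ and the outcome of that move are determined by $y$. Since $Z$ is a supermartingale, the expected discount factor between the two moves is at most $y/y'$. There are three possibilities.

\begin{itemize}
\item[$\star$] The move ends in $2$ and $y'\ge\kappa R$. Player II switches to $2$. Discounted to time $\tau$, the expected net payment is at most $10nu\,y_*/(\kappa R)\le(n-1)u$.
\item[$\star$] The move ends in $2$ and $y'<\kappa R$. Player II waits, and switches to $2$ if Player I moves again. By \eqref{K21}, the expected profit earned in $(2,1)$ is at most $K_{21}(y')^\gamma\le10nu\le c_{12}$. A further move costs at least $20nu=\chi_{12}$. Player I gains nothing.
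\item[$\star$] The move ends in $0$. Player II switches to $0$, for a net payment of at most $(n-2)u$. He answers any further move by switching to $2$, for a net payment of at most $u$. The sum is at most $(n-1)u$.
\end{itemize}

Since $\E Z_\tau\le2$, we obtain $V^{\rm int}_{00}(2)\le2u/y_*+2^\gamma K_{00}$. This is at most $3u/y_*$ for large $\sigma$. Hence $V^{\rm int}_{00}(2)\le(6/y_*)V_{00}(2)$, and $y_*\to\infty$ as $n\to\infty$.
\end{proof}

Fix $\gamma$. Let $R_d^{\rm half}$ and $R_d^{\rm int}$ be the suprema of $V/V^{\rm half}$ and $V/V^{\rm int}$ over all initial conditions and all games with at most $d$ regimes in which Player I drives the price. Then $R_d^{\rm int}\le R_d^{\rm half}$.

\begin{theo}\label{t2}
\textbf{Case where Player I drives the price.}
Under \emph{[H1]--[H3]}, both suprema are finite, and
\[
\lim_{d\to\infty}\frac{R_d^{\rm half}}{(\log d)^{1/\gamma-1}}
=\lim_{d\to\infty}\frac{R_d^{\rm int}}{(\log d)^{1/\gamma-1}}=\gamma^{1/\gamma}.
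\]
The limits are unchanged if $r$ is fixed and all drifts are zero.
\end{theo}

\begin{proof}
Steps 1--3 bound $R_d^{\rm half}$ from above. Steps 4--6 bound $R_d^{\rm int}$ from below.

Fix $0<\varepsilon<1$, take $x=1$, and use the level $L=\varepsilon(1-\gamma)/r$ in the definition of $\tilde K$. The ratio $K^*/L$ depends only on $\varepsilon$ and $\gamma$. If $k_0\ge L/2$, then $V\le K^*\le(2K^*/L)V^{\rm half}$. So assume that $k_0<L/2$.

A \emph{chain} is a sequence of regimes $s_0,\dots,s_n$, with $n\ge0$, that starts at the initial regime and along which $\tilde K$ increases strictly. With the notation \eqref{kc}, let
\[
U=k_0+\max\Big\{\sum_{l=1}^n\frac{k_lx_l^\gamma-c_l}{x_l}:\ s_0,\dots,s_n\text{ a chain},\ 1=x_0\le x_1\le\dots\le x_n\Big\}.
\]
The maximum is attained, because there are finitely many chains and sending the last levels to infinity only shortens the chain. Also $U\ge k_0$.

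\step{Step 1. A half-line rule earns at least $(1-\varepsilon)U$.}
Take a maximizer, and put $w_l=k_lx_l^{\gamma-1}$ and $P=\sum_{l=0}^nw_l$. Multiplying $x_1,\dots,x_n$ by a common factor above $1$ cannot increase the sum. Differentiating in that factor gives $\sum_lc_l/x_l\le(1-\gamma)P$, so $U\ge\gamma P$.

Define $y_0=1$ and $(y_l/y_{l-1})^{m_{s_{l-1}}}=x_l/x_{l-1}$. Consider the half-line rule that switches from $s_{l-1}$ to $s_l$ on $[y_l,\infty)$ and never leaves $s_n$. Its $l$-th switch occurs at price $y_l$, with expected discount factor $1/x_l$. We have $K_{s_l}=\tilde K_{s_l}$ for $l<n$ and $K_{s_n}\ge\tilde K_{s_n}$. By \eqref{id}, the payoff is therefore at least
\[
k_0+\sum_{l=1}^n\frac{k_ly_l^\gamma-c_l}{x_l}
=U-\sum_{l=1}^nw_l\big(1-(y_l/x_l)^\gamma\big)
\ge U-\gamma\sum_{l=1}^nw_l\log\frac{x_l}{y_l}.
\]
Lemma \ref{basic}(i) gives
\[
\log\frac{x_l}{y_l}=\sum_{h=1}^l\Big(1-\frac1{m_{s_{h-1}}}\Big)\log\frac{x_h}{x_{h-1}}
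\le r\sum_{h=1}^lK_{s_{h-1}}\log\frac{x_h}{x_{h-1}}
=r\sum_{h=0}^{l-1}k_h\log\frac{x_l}{x_h}.
\]
Now $t^{\gamma-1}\log t\le1/(1-\gamma)$ for $t\ge1$, and $\sum_lk_l\le L$. The amount subtracted from $U$ is thus at most
\[
\gamma r\sum_{0\le h<l\le n}w_hk_l\Big(\frac{x_l}{x_h}\Big)^{\gamma-1}\log\frac{x_l}{x_h}
\le\frac{\gamma rLP}{1-\gamma}\le\varepsilon U.
\]

\step{Step 2. Every chain gives a $U$-bounded sequence.}
For any chain, put $c_1'=c_1+U$ and $c_l'=c_l$ for $l>1$. Taking all levels equal to $1$ in the definition of $U$ shows that the partial sums of $k_l-c_l'$ are nonpositive. Given levels $0<x_1\le\dots\le x_q$, let $x_1,\dots,x_h$ be those below $1$. Abel summation with the nonnegative nonincreasing weights $1/x_l-1$ gives
\[
\sum_{l\le h}\frac{k_lx_l^\gamma-c_l'}{x_l}\le\sum_{l\le h}\frac{k_l-c_l'}{x_l}\le\sum_{l\le h}(k_l-c_l').
\]
So replacing each $x_l$ by $\max(x_l,1)$ does not decrease the sum in \eqref{bd} for $(k_l,c_l')$. After this replacement the sum is at most $U$.

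\step{Step 3. Upper bound for an arbitrary control.}
The records of a control form a chain. Apply Lemma \ref{alloc} to $(k_l,c_l')$. By (a), $e_l$ is $\mathcal F_{\theta_l}$-measurable. By (b) and Abel summation, $\sum_le^{-r\theta_l}c_l'\ge\sum_le^{-r\theta_l}e_l$.

On $\{\theta_*<\infty\}$, the record at $\theta_*$ is the last one. Put $C'=\sum_lc_l'$ there. Then $\sum_le^{-r\theta_l}c_l'\ge e^{-r\theta_*}C'$. Also $g(L/2,C')\le U$ by \eqref{pref}, since $\sum_{l\ge1}k_l=L-k_0\ge L/2$. Combining the two cost bounds gives
\[
\sum_le^{-r\theta_l}c_l\ge-U+(1-\varepsilon)\sum_le^{-r\theta_l}e_l+\varepsilon e^{-r\theta_*}C',
\]
where terms at infinite times are zero. Lemma \ref{rec} and \eqref{g} now yield
\[
J\le k_0+U+\E\sum_lg\big(k_l,(1-\varepsilon)e_l\big)Z_{\theta_l}+\E\big[g(K^*,\varepsilon C')Z_{\theta_*}\big].
\]
By (c) and Lemma \ref{basic}(iii),
\[
J\le U\Big(2+(1-\varepsilon)^{1-p}(\gamma+\varepsilon)M^{p-1}+\varepsilon^{1-p}(2K^*/L)^p\Big).
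\]
Together with Step 1, this gives
\[
R_d^{\rm half}\le(1-\varepsilon)^{-p}(\gamma+\varepsilon)\big(1+\gamma\log(d/\varepsilon)\big)^{p-1}+C_{\varepsilon,\gamma},
\]
with $C_{\varepsilon,\gamma}$ independent of $d$. Letting $d\to\infty$ and then $\varepsilon\to0$ shows that
\[
\limsup_{d\to\infty}R_d^{\rm half}/(\log d)^{p-1}\le\gamma^p.
\]

\step{Step 4. Construction of the extremal games.}
Fix $r>0$, $0<\delta<1$ and $n\ge1$. Define the integers
\[
\ell_0=0,\qquad\ell_1=1,\qquad\ell_{k+1}=\ell_k+\lceil\delta\ell_k\rceil\quad(1\le k<n),
\]
and put $\ell=\ell_n$ and $N=\lceil\ell/\delta\rceil$. By convention $1/\ell_{n+1}=0$. There are $d=1+nN$ regimes: the initial regime $[0,1]$, and the regimes $[a,k]$ with $1\le a\le N$ and $1\le k\le n$. We call $a$ the \emph{group}. Write
\[
[a,k]\prec[a',k']\quad\text{if}\quad(a'=a\text{ and }k'>k)\ \text{ or }\ a'\ge a+\ell_k.
\]
This relation is transitive. Advancing within a group forces the player to skip more of the later groups.

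Let $T>1$ and let $u>0$ be small. Take zero drifts, and choose the volatilities so that
\[
K_{[a,k]}=u\,T^{a(1-\gamma)}\ell_k^\gamma.
\]
Choose $Q\ge T^N$ so large that $g(T^{N(1-\gamma)}\ell^\gamma,Q)\le g_0$. A switch from $[a,k]$ to a different regime $[a',k']$ costs
\[
\begin{cases}
u&\text{if }[a,k]\prec[a',k']\text{ and }a'=a,\\
uT^{a'}&\text{if }[a,k]\prec[a',k']\text{ and }a'>a,\\
uQ&\text{otherwise.}
\end{cases}
\]
These costs satisfy [H3]. A two-step path containing a step outside $\prec$ costs more than $uQ$. Along any other two-step path, one step already costs as much as the direct switch. The costs of Player II are irrelevant and may all be taken equal to $1$. The initial price is $1$.

\step{Step 5. Upper bound for interval rules.}
Under an interval rule, the player leaves his current regime at the point of its switching region nearest to the price at which he entered. Thus the successive regimes and switching prices are deterministic, although their times are random and may be infinite.

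Apply Lemma \ref{rec} with $L=K^*$, so that $\tilde K=K$ and $\theta_*=\infty$. Let $x_l$ be the price at the $l$-th record and $D_l=\E e^{-r\theta_l}$. Then
\[
J\le u+\sum_lD_l(k_lx_l^\gamma-c_l).
\]
Both $D_l$ and $D_lx_l=\E Z_{\theta_l}\le1$ are nonincreasing. Hence so is $D_lx_l^\gamma=(D_lx_l)^\gamma D_l^{1-\gamma}$. Consecutive records with indices $h,\dots,h'$ therefore contribute at most
\begin{equation}\label{grp}
D_h\big(K_{s_{h'}}x_h^\gamma-c_h\big)\le g(K_{s_{h'}},c_h).
\end{equation}

Consider the first record with $s_{l-1}\not\prec s_l$, if there is one. By \eqref{grp} and the choice of $Q$, this record and all later ones contribute at most $ug_0$ in total. Split the earlier records according to their group. If the last of them in group $a$ is $[a,k]$, that group contributes at most $g(K_{[a,k]},uT^a)=ug_0\ell_k$. The next group has index at least $a+\ell_k$, so these numbers $\ell_k$ add up to at most $N-1+\ell$. Therefore
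\begin{equation}\label{intup}
V^{\rm int}\le u\big(1+g_0(N+\ell)\big)\le u\big(1+g_0(1+\delta)N\big).
\end{equation}

\step{Step 6. A better control.}
Put
\[
\Sigma=\sum_{k=1}^n\Big(1-\frac{\ell_{k-1}}{\ell_k}\Big),\qquad
\Sigma_\gamma=\sum_{k=1}^n\Big(1-\Big(\frac{\ell_{k-1}}{\ell_k}\Big)^\gamma\Big),\qquad
\pi_k=\frac1{\ell_k}-\frac1{\ell_{k+1}}.
\]
Then $\sum_k\pi_k=1$, $\sum_k\pi_k\ell_k=\Sigma$ and, by concavity, $\Sigma_\gamma\ge\gamma\Sigma$. By \eqref{g} there is $y>0$ with
\[
\frac{\Sigma_\gamma y^\gamma-1}y=G:=g_0\Sigma_\gamma^p.
\]

Take $T>1/y$. The player enters $[1,1]$ when the price reaches $yT$. Having entered $[a,k]$ at the price $yT^a/\ell_k$, he waits between two levels.
\begin{itemize}
\item If the price first falls to $yT^a/\ell_{k+1}$, he switches to $[a,k+1]$. This cannot occur for $k=n$.
\item If it first rises to $yT^{a+\ell_k}$, he switches to $[a+\ell_k,1]$, or stops switching for good if $a+\ell_k>N$.
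\end{itemize}
The number of switches is bounded. By \eqref{id}, $J$ equals $u$ plus the expected discounted sum of the terms $(K_{\rm new}-K_{\rm old})X^\gamma-\text{cost}$ over all switches.

In the term for entering group $a$, replace $K_{\rm old}$ by its upper bound $uT^{(a-1)(1-\gamma)}\ell^\gamma$. Let $F_a$ be the expected sum of the resulting terms from the entry into group $a$ onwards, discounted to that entry. Put $F_a=0$ for $a>N$.

Let $u\to0$, so that all volatilities tend to infinity, and then let $T\to\infty$. By Remark \ref{fast}, the discounted probability of the lower exit from $[a,k]$ tends to $1$ for $k<n$. That of the upper exit, multiplied by $T^{\ell_k}$, tends to $\pi_k$. After division by $uT^a$, the entry term tends to $y^\gamma-1$, and the term for switching to $[a,k]$ with $k\ge2$ tends to $y^\gamma(1-(\ell_{k-1}/\ell_k)^\gamma)$. By backward induction on $a$, the iterated limits $A_a=\lim F_a/(uyT^a)$ exist and satisfy
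\[
A_a=G+\sum_{k=1}^n\pi_kA_{a+\ell_k}\quad(a\le N),\qquad A_a=0\quad(a>N).
\]
A second backward induction gives $A_a\ge G(N+1-a)/\Sigma$. The discounted probability of reaching the first level $yT$ tends to $1/(yT)$ as $u\to0$. Hence the iterated lower limit of $V/u$ is at least $GN/\Sigma$. With \eqref{intup}, this gives
\begin{equation}\label{low}
R^{\rm int}_{1+nN}\ge\frac{g_0\gamma^p\,\Sigma^{p-1}N}{1+g_0(1+\delta)N}.
\end{equation}

Since $\ell_k\le(1+\delta)(\ell_{k-1}+1)$, we have
\[
\Sigma\ge\frac1{1+\delta}\sum_{q=1}^\ell\frac1q\ge\frac{\log\ell}{1+\delta}.
\]
Since $\ell\ge(1+\delta)^{n-1}$, we have $\log(1+nN)\sim\log\ell$ as $n\to\infty$. Consecutive values of $1+nN$ have bounded ratio, and $R_d^{\rm int}$ is nondecreasing in $d$. Thus \eqref{low} gives
\[
\liminf_{d\to\infty}\frac{R_d^{\rm int}}{(\log d)^{p-1}}\ge\frac{\gamma^p}{(1+\delta)^p}.
\]
Letting $\delta\to0$ completes the proof.
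\end{proof}

\begin{theo}\label{t3}
\textbf{Case where Player II drives the price.}
Under \emph{[H1]--[H3]}, for any number of regimes,
\[
\min_{l\in\mathcal D}\big(K_lx^\gamma+\chi_{jl}\big)\le\frac{V_j(x)}{1-\gamma(1-\gamma)^{1/\gamma-1}}.
\]
Player II holds the payoff to at most the left side with a half-line rule that switches at most once, at time $0$.
\end{theo}

\begin{proof}
The last assertion is clear. For the inequality, take $x=1$ and let $B\le K_j$ denote the left side. Fix a control of Player II, with Player I idle. Let $\theta_n$ and $s_n$ be the times and destinations of the switches at which $\min(K,B)$ reaches a new minimum, with $s_0=j$. Let $k_n>0$ be the decrements, and put $\chi_n=\chi_{s_{n-1}s_n}$. The proof of Lemma \ref{rec}, with the profit inequality reversed, gives
\[
J\ge B+\E\sum_{n\ge1}e^{-r\theta_n}\big(\chi_n-k_nX_{\theta_n}^\gamma\big).
\]
By [H3] and the definition of $B$,
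\[
\chi_1+\dots+\chi_n\ge\chi_{js_n}\ge B-K_{s_n}=k_1+\dots+k_n.
\]
Abel summation allows us to replace $\chi_n$ by $k_n$. We have $X^\gamma-1\le g_0X$ and $\sum_nk_n\le B$, so Lemma \ref{basic}(iii) yields
\[
J\ge B-g_0\,\E\sum_nk_nZ_{\theta_n}\ge(1-g_0)B.\qedhere
\]
\end{proof}

\section{Conclusion}

We have measured how far the threshold solutions of \cite{EP3} extend under [H1]--[H3]. When one player drives the price, as in the configurations solved there, half-line rules keep a guaranteed performance. The minimizer loses at most a constant factor, and the maximizer's worst loss factor is $(\gamma^{1/\gamma}+o(1))(\log d)^{1/\gamma-1}$. In the general three-regime game the maximizer has no such guarantee, even if arbitrary intervals are allowed. Any method that produces Markov rules for him within a fixed factor of the value in all such games must therefore allow disconnected switching regions.

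These are worst-case statements, and our examples use large volatilities. We have not determined whether the loss is bounded when each player has two regimes, nor the best constant in Theorem \ref{t3}. The upper bound in Theorem \ref{t2} uses nonnegative drifts through Lemma \ref{basic}(i), and we make no claim about the rate when negative drifts are allowed.

\end{document}
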